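# Gap-Dependent Regret of Teams Without Communication: A Complete Classification and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study cooperative users whose joint reward is affine in an unknown parameter. Each user receives its own independent samples of the parameter, and no information passes between users. A centralized learner has regret $O(1/\Delta)$, where $\Delta$ is the suboptimality gap. Liu and Sellke showed that this rate is unattainable without communication in the multiplayer collision model. We determine the optimal rate for every finite team. Up to logarithmic factors it is $\Delta^{-1-1/h}$, where $h\in\{1,2,\ldots,\infty\}$ is defined by homotopies of paths through optimal mixed profiles. A deterministic anytime algorithm attains this rate, and the lower bound allows shared randomness and a known horizon. Every value of $h$ occurs with two users. Finally, even with two users and two unknown means, it is undecidable whether the optimal rate is $\Delta^{-1}$ or $\Delta^{-3/2}$.

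**Index Terms:** Online learning, decentralized teams, gap-dependent regret, lower bounds, homotopy, undecidability.

## I. Introduction

In this paper, we ask how much regret a team of learners must incur because its members cannot communicate. The users know how their joint reward depends on an unknown parameter, and they may agree on a protocol in advance. After that, each user sees only its own samples.

The difficulty is that the users' estimates differ slightly. When two joint actions are nearly tied, a single learner loses little by choosing the wrong one. Two users who resolve the tie differently may produce a third joint action with a large loss. For this reason, following the empirical leader has regret $O(1/\Delta)$ for a centralized learner, but guarantees only $O(1/\Delta^2)$ when each user does it separately.

Liu and Sellke [1] asked whether the rate $\tilde O(1/\Delta)$ can be recovered without communication. They answered negatively for users who must occupy distinct arms. To our knowledge, the question has remained open for general reward structures, as has the question of which intermediate rates are possible.

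A channel selection example shows that the answer is delicate. Two users each choose one of $n$ channels. The team earns the quality of the first user's channel, provided that the second user is elsewhere. We will see that the optimal rate is $\Delta^{-2}$ for $n=2$, $\Delta^{-3/2}$ for $n=3$, and $\Delta^{-1}$ for every $n\ge4$.

Our main contribution is an answer for all finite teams. We associate an index $h$ with each team and prove that the optimal exponent of $1/\Delta$ is exactly $1+1/h$. The possible exponents are therefore $2,3/2,4/3,\ldots$ and $1$, and we show that all of them occur. We also prove that no algorithm can compute the exponent from the reward table.

Section II reviews earlier work, and Section III defines the model and the index. The algorithm is analyzed in Section IV and the lower bound is proved in Section V. Section VI contains examples and the undecidability result. Sections VII and VIII discuss the scope of the results and conclude.

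## II. Related Work

Gap-dependent regret for a single learner goes back to [2]. For finite single-learner problems with general feedback, [3] classifies the possible minimax rates by conditions that can be checked with linear algebra and linear programming.

An early treatment of decentralized bandits with collisions is [4]. Later algorithms approach centralized performance by using collisions to send messages. This is done with collision sensing in [5], without it in [6], and for adversarial rewards in [7]. General joint rewards with private observations are studied in [8]. In all of these models, a user's observations depend on the actions of the others.

The closest line of work excludes such signaling. Bubeck and Budzinski [9] obtain regret $O(\sqrt{T\log T})$ for two users and three arms. They also introduce the full-information model with independent samples that we use. Their result is extended to any number of users and arms in [10]. Liu and Sellke [1] determine the attainable gap-dependent tradeoffs, from which it follows that the optimal exponent is $2$. These three papers concern the collision model. Our algorithm borrows from [10] the use of nested candidate sets selected by varying thresholds. Our lower bound builds on the use in [1] of topological obstructions at several scales.

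Random thresholds also appear in replicable learning [11], and topological arguments give lower bounds for related notions of stability [12]. In distributed computing, topology characterizes wait-free solvability [13], and loop agreement makes it undecidable for three processes [14], [15]. We use the same source of undecidability, together with Dowker's correspondence between relations and complexes [16]. Learnability can be independent of set theory for infinite classes [17], [18]. Our instances are finite tables of affine functions with integer coefficients.

## III. Problem Formulation and Preliminaries

### A. Teams and regret

A *team* consists of $M$ users with finite action sets $A_1,\ldots,A_M$, a compact full-dimensional polytope $\Theta\subset\mathbb R^d$, and a known reward $u(a,\theta)$ that is affine in $\theta$ for each joint action $a$. In round $t$, each user receives a sample from $P_\theta$ and then chooses an action. Samples are independent across users and rounds. There is no other feedback.

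**Assumption 1.** The distribution $P_\theta$ has mean $\theta$ and $1$-sub-Gaussian coordinates, and $\mathrm{KL}(P_\theta\|P_{\theta'})\le C|\theta-\theta'|^2$.

This covers $N(\theta,I)$ and independent Bernoulli coordinates with means in $[1/4,3/4]$. Throughout, $C$ and $c$ denote positive constants that depend only on the team and the observation model.

Let $\mathcal F$ be the set of distinct functions $u(a,\cdot)$. We rescale $u$ so that differences of these functions are $1$-Lipschitz and bounded by $1$ on $\Theta$. The loss of $f\in\mathcal F$ is
$$\ell_f(\theta)=\max_{g\in\mathcal F}g(\theta)-f(\theta).$$
The gap $\Delta(\theta)$ is the second smallest of these losses, so it vanishes at a tie. The regret is
$$R_T(\theta)=E\sum_{t=1}^T\Big(\max_a u(a,\theta)-u(a_t,\theta)\Big).$$
For $b>0$, let
$$W_b(T)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \Delta(\theta)^bR_T(\theta),$$
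where policies may know $T$ and use private and shared randomness. The *gap exponent* of the team is the infimum of those $b$ for which $W_b(T)\le T^{o(1)}$.

### B. Ties

A *tie set* is a set of the form $S(\theta)=\{f:\ell_f(\theta)=0\}$. We call $f$ a *leader* if $\{f\}$ is a tie set. We assume that there are at least two leaders, since otherwise a constant action has zero regret.

**Lemma 1.**

1. Every tie set contains a leader.
2. If a nonempty set $E\subseteq\mathcal F$ lies in a tie set, then it lies in a smallest one, denoted by $\mathrm{cl}(E)$.
3. There is $H\ge1$ with the following property. If $E\ne\emptyset$ and $\max_{f\in E}\ell_f(\theta)\le s<1/H$, then $\mathrm{cl}(E)$ exists and $\max_{f\in\mathrm{cl}(E)}\ell_f(\theta)\le Hs$.
4. A strictly decreasing chain of tie sets has at most $d$ members that are not singletons.

*Proof.* Points with a unique maximizer are dense in $\Theta$, which gives (1). If $S(\theta)$ and $S(\theta')$ intersect, their intersection is the tie set at the midpoint of $\theta$ and $\theta'$. This gives (2).

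For (3), consider the linear inequalities stating that $\theta'\in\Theta$ and $E\subseteq S(\theta')$. If they are infeasible, then $\max_{f\in E}\ell_f$ has a positive minimum on $\Theta$, and a large $H$ excludes this case. Otherwise, Hoffman's bound [19] says that the distance to the solution set is at most a constant times the largest violation. Hence there is a solution within distance $Hs$ of $\theta$. All of $\mathrm{cl}(E)$ is optimal there, and the losses are $1$-Lipschitz.

For (4), the affine subspace on which the members of a tie set agree grows strictly along the chain. It has dimension at most $d-1$ unless the set is a singleton. ∎

### C. Plans and the index

Let $X$ be the product of the probability simplices on $A_1,\ldots,A_M$. For $S\subseteq\mathcal F$, define
$$K(S)=\{x\in X:\ u(a,\cdot)\in S\text{ for every }a\text{ in the product support of }x\}.$$
Thus $K(S(\theta))$ is the set of mixed profiles that are optimal at $\theta$.

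Choose an *anchor* $p_f\in K(\{f\})$ for each leader $f$. A *star* on $S$ is a family of paths $\gamma_f$ in $K(S)$, one for each leader $f\in S$, that run from a common center to the anchors $p_f$. Write $\gamma_{fg}$ for the reverse of $\gamma_f$ followed by $\gamma_g$.

A star $\gamma'$ on $S'\subseteq S$ *refines* $\gamma$ if, for all leaders $f,g\in S'$, the paths $\gamma'_{fg}$ and $\gamma_{fg}$ are homotopic in the larger space $K(S)$. Homotopies of paths always fix the endpoints.

A *node* $v$ is a strictly decreasing sequence of tie sets, and $S_v$ is its last member. The children of $v$ extend it by one set. The root $\varnothing$ is the empty sequence, and $S_\varnothing=\mathcal F$.

A *plan of depth $j$* consists of anchors and a star $\gamma^v$ on $S_v$ for every node $v$ of length at most $j$, such that each child's star refines that of its parent. Since $K(\mathcal F)=X$ is convex, the root imposes no condition, and a plan of depth $0$ always exists.

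The *index* $h$ of the team is the least $j$ for which no plan of depth $j$ exists, or $\infty$ if there is no such $j$. We put
$$\beta=1+1/h,\qquad 1/\infty=0.$$
Singleton tie sets impose no condition. By Lemma 1, therefore, either $h\le d$ or $h=\infty$.

We use three standard facts about finite simplicial complexes [20]:

- A contractible subcomplex of a contractible complex is a strong deformation retract of it.
- A map from a connected graph that sends every loop to a null-homotopic loop is null-homotopic.
- A null-homotopic map on a subcomplex extends to the whole complex.

**Lemma 2.** Let $Y$ be a contractible subcomplex of a Euclidean simplex. There is $C_Y$ such that every $\Lambda$-Lipschitz map from a subset of $\Theta$ to $Y$ extends to a $C_Y\Lambda$-Lipschitz map $\Theta\to Y$.

*Proof.* The identity of $Y$ extends to a retraction of the simplex onto $Y$. By relative simplicial approximation [21], this retraction can be taken piecewise linear, and hence Lipschitz. By Kirszbraun's theorem [22], the given map has a $\Lambda$-Lipschitz extension with values in the ambient Euclidean space. Project this extension onto the simplex and apply the retraction. ∎

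## IV. A Distributed Algorithm for General Teams

In this section we turn a plan into an algorithm, which we call Distributed Learning with a Plan (DLP). Fix a plan of depth $h-1$, or a plan on all nodes if $h=\infty$. Nodes and leaves below refer to the finite tree of this plan.

### A. From a plan to a decision rule

Introduce a vertex $y_f$ for each leader and a vertex $y_v$ for each node. Working from the leaves upward, define $Y_v$ to be the cone with apex $y_v$ over
$$\{y_f:f\in S_v\text{ is a leader}\}\ \cup\bigcup_{w\text{ child of }v}Y_w.$$
We realize these complexes in the simplex spanned by all the vertices. Each $Y_v$ is contractible, and the complexes of distinct siblings meet only at vertices $y_f$.

**Lemma 3.** There is a continuous map $\Psi:Y_\varnothing\to X$ with $\Psi(y_f)=p_f$ for every leader $f$ and $\Psi(Y_v)\subseteq K(S_v)$ for every node $v$.

*Proof.* We work upward and require that each edge $[y_v,y_f]$ is mapped along $\gamma^v_f$. Suppose that $\Psi$ is defined for the children of $v$. Together with this requirement, that defines $\Psi$ on the union $Z$ of their complexes and the edges $[y_v,y_f]$.

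Each $Y_w$ strongly deformation retracts onto the tree formed by its edges $[y_w,y_f]$. Hence $Z$ deformation retracts onto a graph, which is connected by Lemma 1(1). A loop in this graph is mapped to a concatenation of paths $\gamma^w_{fg}$, where each $w$ is $v$ or a child of $v$. By refinement, each such path is homotopic in $K(S_v)$ to $\gamma^v_{fg}$. After this replacement the concatenation cancels.

Thus $\Psi:Z\to K(S_v)$ is null-homotopic, and it extends to $Y_v$. ∎

Now fix an accuracy $\eta\in(0,1]$ and a threshold $U\in[1,2)$, and let $\rho=\eta^{1/h}/(4H)$. Put $r_\varnothing\equiv1$, and for other nodes put $r_v(\theta)=\max_{f\in S_v}\ell_f(\theta)$. Define
$$E_v(\theta)=\{f\in S_v:\ell_f(\theta)\le\rho U r_v(\theta)\}.$$
We say that $\theta$ *selects* a child $w$ of $v$ if $E_v(\theta)\neq\emptyset$ and $\mathrm{cl}(E_v(\theta))=S_w$.

Suppose that $v$ is not a leaf, $S(\theta)\subseteq S_v$ and $r_v(\theta)>0$. By Lemma 1(3), every loss in $\mathrm{cl}(E_v(\theta))$ is at most $H\rho Ur_v(\theta)$. Hence $\theta$ selects a child $w$, and
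$$S(\theta)\subseteq S_w,\qquad r_w(\theta)\le\tfrac12\eta^{1/h}r_v(\theta).\tag{1}$$
Let $D_w$ be the set of $\theta$ such that every point of $\Theta$ within distance $\eta$ of $\theta$ selects $w$.

**Lemma 4.** There are $(C/\eta)$-Lipschitz maps $\phi_v:\Theta\to Y_v$, with $C$ independent of $\eta$ and $U$, such that:

1. $\phi_v(\theta)=y_f$ whenever $f\in S_v$ is optimal at $\theta$ and $\Delta(\theta)\ge\eta$.
2. $\phi_v=\phi_w$ on $D_w$ for every child $w$ of $v$.

*Proof.* We again work upward. Consider two points, possibly equal, at which a value of $\phi_v$ is prescribed and whose distance is at most $\eta$.

If both are covered by the first requirement, they have the same leader, since otherwise their distance would be at least $2\eta$.

If one lies in $D_w$, the other selects $w$ and so lies in no $D_{w'}$ for a sibling $w'$. If that other point is covered by the first requirement with leader $f$, then $f\in S_w$, and $\phi_w$ already equals $y_f$ there. Thus both prescribed values are values of $\phi_w$.

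The requirements are therefore consistent and $(C/\eta)$-Lipschitz at distances up to $\eta$. At larger distances the same bound follows from the boundedness of $Y_v$. Lemma 2 completes the induction. ∎

### B. Definition of DLP

Let $x_{\eta,U}=\Psi\circ\phi_\varnothing$. Since $\Psi$ is uniformly continuous, there is $c_0>0$, independent of $\eta$ and $U$, such that
$$|\theta'-\theta|\le c_0\eta\quad\Longrightarrow\quad\|x_{\eta,U}(\theta')-x_{\eta,U}(\theta)\|_\infty<\min_i1/|A_i|.\tag{2}$$
Set $L=\max\{2,2\sqrt d/c_0\}$. The algorithm uses blocks of doubling length and sweeps the threshold across each block.

> **DLP for user $i$.** For each block $l=0,1,2,\ldots$:
>
> 1. Set $N=2^l$ and $\eta_l=L\sqrt{(l+1)/N}$.
> 2. Let $\hat\theta_i$ be the projection onto $\Theta$ of the mean of the user's first $N$ samples.
> 3. In rounds $t=N,\ldots,2N-1$, play the first action of largest probability in the $i$th component of $x_{\eta_l,\,t/N}(\hat\theta_i)$. If $\eta_l>1$, play any fixed action instead.

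### C. Analysis of the regret of DLP

Call block $l$ *accurate* if $|\hat\theta_i-\theta|\le c_0\eta_l$ for every user $i$.

**Lemma 5.** The total expected loss in inaccurate blocks is at most $C$.

*Proof.* By the sub-Gaussian tail bound, block $l$ is inaccurate with probability at most
$$2Md\exp\big(-Nc_0^2\eta_l^2/(2d)\big)\le2Md\,e^{-2(l+1)}.$$
Its loss is at most $2^l$, so the sum over $l$ converges. ∎

**Lemma 6.** The loss in an accurate block $l$ is at most $C2^l\eta_l^{1-1/h}$. It is zero if $\eta_l\le\Delta(\theta)$.

*Proof.* Write $\eta=\eta_l$. The claim is immediate if $\eta>1$. Otherwise, each user plays an action that has probability at least $1/|A_i|$ at its own estimate. By (2), the joint action lies in the support of $x_{\eta,U}(\theta)$, where $U=t/N$. If $\eta\le\Delta(\theta)$, this profile is the anchor of the optimal leader, and the loss is zero.

In general, start at the root and move to a child $w$ as long as $\theta\in D_w$. Every node reached contains $S(\theta)$. If the descent stops at $v$, then $x_{\eta,U}(\theta)\in K(S_v)$, so the loss is at most $r_v(\theta)$.

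Suppose first that $v$ is a leaf. If $S_v$ is a singleton, the loss is zero. Otherwise $v$ has length $h-1$, and (1) bounds the loss by $\eta^{1-1/h}$.

Suppose next that $v$ is not a leaf and $r_v(\theta)>0$. Since the descent stops, $E_v$ is not constant within distance $\eta$ of $\theta$. Each function $\ell_f-\rho Ur_v$ is $2$-Lipschitz, so for some $f$ we have
$$|\ell_f(\theta)-\rho Ur_v(\theta)|\le2\eta.$$
The values of $U$ in the block are spaced $1/N$ apart. The number of rounds in which this inequality holds for some $f$ is therefore at most
$$|\mathcal F|\left(\frac{4\eta N}{\rho r_v(\theta)}+1\right).$$
Multiplying by $r_v(\theta)$ and summing over the nodes gives $C(N\eta^{1-1/h}+1)$. The last term is absorbed because $N\eta\ge1$. ∎

These two lemmas give the upper bound.

**Theorem 1.** For every team, every $T$ and every $\theta$ with $\Delta=\Delta(\theta)>0$, DLP satisfies
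$$R_T(\theta)\le C\Delta^{-\beta}\log(2/\Delta).$$
Moreover, $W_b(T)\le CT^{(\beta-b)/2}\log T$ for $0<b\le\beta$ and $T\ge2$.

*Proof.* The quantities $2^l\eta_l^{1-1/h}=L^2(l+1)\eta_l^{-\beta}$ grow by a factor of at least $\sqrt2$ per block. Let $l$ be the last block that starts by time $T$ and has $\eta_l>\Delta$. Lemmas 5 and 6 give
$$R_T(\theta)\le C(l+1)\eta_l^{-\beta}.$$
The inequality $\eta_l>\Delta$ implies $l+1\le C\log(2/\Delta)$, which proves the first claim. The second follows from $\Delta<\eta_l$, $\eta_l\ge T^{-1/2}$ and $2^l\le T$. ∎

## V. A Matching Lower Bound

In this section we show that a policy with smaller regret would produce a plan of depth $h$. Let $h<\infty$, $1\le b\le\beta$ and $T\ge4^h$. Put $\epsilon=T^{-1/2}$. Fix a policy for which
$$B=\epsilon^{1-b}\sup_\theta\Delta(\theta)^bR_T(\theta)$$
is to be bounded from below.

For each tie set $S$, fix a point $\theta_S$ with $S(\theta_S)=S$, and write $\theta_f$ for $\theta_{\{f\}}$. Define the margin $m_S(\theta)=\min_{g\notin S}\ell_g(\theta)$, with $m_{\mathcal F}=1$. Let $\delta=\min_Sm_S(\theta_S)>0$.

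We will repeatedly use the following observation. If a function $f$ is optimal at several points, then it is optimal on their convex hull. On that hull every loss $\ell_g=f-g$ is affine and nonnegative.

### A. A policy as a random continuous map

Let $\omega$ consist of the shared random seed and an independent, uniformly chosen round in $\{1,\ldots,T\}$. Given $\omega$, the users' actions in that round are independent. Their law is thus a profile $x^\omega(\theta)\in X$, whose expected loss, averaged over $\omega$, is $\epsilon^2R_T(\theta)$. By Assumption 1 and Pinsker's inequality, this law is $(C/\epsilon)$-Lipschitz in $\theta$ in total variation.

Define $\xi^\omega(\theta)$ from $x^\omega(\theta)$ by subtracting $1/(2|A_i|)$ from each probability of user $i$, taking positive parts, and normalizing. The map $\xi^\omega:\Theta\to X$ is continuous. Every joint action in the support of $\xi^\omega(\theta)$ has probability at least $\alpha=\prod_i(2|A_i|)^{-1}$ under $x^\omega(\theta)$.

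**Lemma 7.** There is $c_1>0$ such that, whenever $m_S(\theta)>0$,
$$P\big(\xi^\omega(\theta')\notin K(S)\text{ for some }\theta'\text{ with }|\theta'-\theta|\le c_1\epsilon\big)\le\frac{CB\epsilon^2}{m_S(\theta)(\Delta(\theta)+\epsilon)}.$$

*Proof.* Choose a leader $f\in S(\theta)$ and let $\tilde\theta=\theta+c_1\epsilon(\theta_f-\theta)$, where $c_1\le1/2$. Then
$$m_S(\tilde\theta)\ge m_S(\theta)/2,\qquad\Delta(\tilde\theta)\ge\Delta(\theta)/2+c_1\delta\epsilon.$$
Consequently $R_T(\tilde\theta)\le CB/(\Delta(\theta)+\epsilon)$.

On the event in the statement, $x^\omega(\theta')$ gives probability at least $\alpha$ to actions whose reward functions lie outside $S$. If $c_1$ is small enough, $x^\omega(\tilde\theta)$ gives them probability at least $\alpha/2$. Its loss is then at least $\alpha m_S(\theta)/4$. Markov's inequality proves the claim. ∎

**Lemma 8.** Let $k\in\{1,2\}$ and $\epsilon\le s\le1$. Let $Q$ be the convex hull of $k+1$ points that share an optimal leader and have margin $m_S\ge m>0$. Suppose that $Q$ has diameter at most $Cs$ and that one of these points has gap at least $\delta s$. Then
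$$P\big(\xi^\omega(Q)\not\subseteq K(S)\big)\le\frac{CB\,\epsilon\,(s/\epsilon)^{k-1}\log T}{m}.$$

*Proof.* Take the convex combinations whose weights are multiples of $1/n$, where $n=\lceil Cs/\epsilon\rceil$ is large enough that they form a $c_1\epsilon$-net of $Q$. At most $(n+1)^{k-1}$ of them put weight $j/n$ on the distinguished point. Each of these has gap at least $j\delta s/n\ge cj\epsilon$ and margin at least $m$. Apply Lemma 7 and sum over $j=0,\ldots,n$. ∎

### B. Extracting a plan

Put $\lambda=\epsilon^{1/h}\le1/2$ and $s_j=\lambda^j$. We assign test points to all nodes of length at most $h$. Choose $z_\varnothing\in\Theta$ arbitrarily. For a node $v$ of length $j\le h-1$, each child $w$ and each leader $f\in S_v$, set
$$z_w=z_v+s_j(\theta_{S_w}-z_v),\qquad q_{v,f}=z_v+s_j(\theta_f-z_v).$$
If $w$ has length $h$, set $q_{w,f}=q_{v,f}$. Note that $q_{\varnothing,f}=\theta_f$.

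For each leader $f\in S_w$, the following properties hold by induction on $j$.

- All of $S_w$ is optimal at $z_w$, and $m_{S_w}(z_w)\ge\delta s_j$.
- The leader $f$ is optimal at $q_{v,f}$, with gap at least $\delta s_j$.
- The four points $z_v,z_w,q_{v,f},q_{w,f}$ are within distance $Cs_j$ of each other.
- If $j\ge1$, each of these four points has margin $m_{S_v}\ge\delta s_{j-1}/4$.

The last property holds because each point is a convex combination of points where $f$ is optimal, with weight at least $1/4$ on $z_v$.

**Lemma 9.** With probability at least $1-CB\lambda\log T$, the following hold for all such $v$, $w$ and $f$.

1. $\xi^\omega$ maps $[q_{w,f},q_{v,f}]$ into $K(\{f\})$.
2. $\xi^\omega$ maps $[z_w,q_{w,f}]$ into $K(S_w)$.
3. If $v\ne\varnothing$, then $\xi^\omega$ maps the solid triangles $(z_w,q_{w,f},q_{v,f})$ and $(z_w,z_v,q_{v,f})$ into $K(S_v)$.

*Proof.* For the first two requirements, apply Lemma 8 with $k=1$ and $m=\delta s_{h-1}$, taking $s=s_j$ and $s=s_{\min(j+1,h-1)}$ respectively. Each fails with probability at most
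$$CB\epsilon\log T/s_{h-1}=CB\lambda\log T.$$
For the third, take $k=2$, $s=s_j$ and $m=\delta s_{j-1}/4$, with distinguished point $q_{v,f}$. This gives the same bound. The number of requirements depends only on the team. ∎

**Lemma 10.** If the requirements of Lemma 9 hold for some $\omega$, then a plan of depth $h$ exists.

*Proof.* Write $\xi=\xi^\omega$, and write $\xi[z,z']$ for the image of a directed segment. Take the anchors $p_f=\xi(\theta_f)$. They lie in $K(\{f\})$ by the first requirement.

Let $\tau_{\varnothing,f}$ be the constant path at $p_f$. For a child $w$ of $v$, define
$$\tau_{w,f}=\xi[q_{w,f},q_{v,f}]\cdot\tau_{v,f},\qquad\gamma^w_f=\xi[z_w,q_{w,f}]\cdot\tau_{w,f}.$$
By the first two requirements, $\gamma^w$ is a star on $S_w$. If $v\ne\varnothing$, the two triangles give homotopies in $K(S_v)$:
$$\gamma^w_f\simeq\xi[z_w,q_{v,f}]\cdot\tau_{v,f}\simeq\xi[z_w,z_v]\cdot\gamma^v_f.$$
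The initial path $\xi[z_w,z_v]$ does not depend on $f$, so it cancels in $\gamma^w_{fg}$. Hence $\gamma^w$ refines $\gamma^v$. Refinement at the root is automatic. ∎

We can now state the classification.

**Theorem 2.** The gap exponent of every team is $1+1/h$. If $h<\infty$, then for $1\le b\le\beta$ and $T\ge4^h$,
$$\frac{c\,T^{(\beta-b)/2}}{\log T}\le W_b(T)\le C\,T^{(\beta-b)/2}\log T.$$

*Proof.* The upper bounds are Theorem 1. If $h<\infty$, there is no plan of depth $h$. Lemmas 9 and 10 then force $CB\epsilon^{1/h}\log T\ge1$, which is the stated lower bound. Since $\Delta\le1$, the quantity $W_b$ is nonincreasing in $b$, so the gap exponent is $\beta$.

For $h=\infty$ it remains to exclude $b<1$. The closed regions on which the leaders are optimal cover the connected set $\Theta$. Hence two leaders $f,g$ are optimal at a common point $\theta$. The points $\theta+\epsilon(\theta_f-\theta)$ and $\theta+\epsilon(\theta_g-\theta)$ have different unique maximizers and gaps at least $\delta\epsilon$. The divergence between their laws for all $MT$ samples is at most $C$.

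By the Bretagnolle–Huber inequality, the two error probabilities of any test between these points sum to at least $e^{-C}/2$. One of the two regrets is therefore at least $c\epsilon T$. This gives $W_b(T)\ge cT^{(1-b)/2}$. ∎

## VI. Examples and Undecidability

### A. Teams defined by a complex

Let $\Sigma$ be a finite simplicial complex whose vertices are labeled by affine functions on $\Theta$. We define a team with two users. User 1 chooses a vertex and user 2 chooses a maximal simplex. If the simplex contains the vertex, the reward is the label of the vertex. Otherwise it is a constant strictly below all labels. Let $\Sigma[S]$ be the subcomplex induced by the vertices with labels in $S$.

**Lemma 11.** The index of this team is unchanged if $K(S)$ is replaced by $\Sigma[S]$ for every tie set $S$, with the root still imposing no condition.

*Proof.* A continuous map that respects all these subspaces carries anchors, stars and homotopies along with it. It therefore suffices to give such a map in each direction. Projection onto the mixed action of user 1 maps $K(S)$ into $\Sigma[S]$.

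Conversely, let $\Sigma$ have $n$ vertices, and let $y$ be a point of $\Sigma$ in barycentric coordinates. Give user 1 probabilities proportional to $(y_a-1/(2n))_+$. Let user 2 draw $s$ uniformly from $(0,1/(2n))$ and choose the first maximal simplex containing $\{a:y_a>s\}$. Both mixed actions are continuous in $y$. Every simplex chosen by user 2 contains the support of user 1. Hence this map sends $\Sigma[S]$ into $K(S)$. ∎

Consider the channel example of Section I, with $\Theta=[1/4,3/4]^n$. Here $\Sigma$ is the boundary of the simplex on $n$ vertices, since a maximal simplex is specified by the channel it omits. Proper tie sets induce simplices, and the full tie induces a sphere of dimension $n-2$.

- For $n=2$, the two anchors cannot be connected, so $h=1$.
- For $n=3$, we have $h=2$, by the argument for a noncontractible triangle in Theorem 3 below.
- For $n\ge4$, all the spaces are simply connected, so any stars form a plan and $h=\infty$.

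The usual collision model with two users and three arms has $h=1$. To see this, consider a tie between two pairs of arms. Their anchors can be connected only if they assign the shared arm to the same user. A plan of depth $1$ would thus give a proper two-coloring of a triangle. This recovers the exponent $2$ from [1].

### B. Undecidability

**Theorem 3.** Consider teams with two users, $\Theta=[-1,1]^2$, Gaussian observations, and integer reward coefficients before normalization. No algorithm decides whether such a team has gap exponent $1$ or $3/2$, even under the promise that one of these holds.

*Proof.* Let $\Sigma$ contain three vertices and the three edges joining them. Label these vertices by $\theta_1$, $\theta_2$ and $-\theta_1-\theta_2$, and label every other vertex by $0$.

The three nonzero labels are the leaders. Away from the origin, a tie set induces one of the three vertices or one of the three edges. At the origin it induces all of $\Sigma$. The anchors are forced, and a plan of depth $1$ exists.

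In a plan of depth $2$, each path $\gamma_{fg}$ of the star at the origin must be homotopic in $\Sigma$ to the corresponding edge. The concatenation of these three paths cancels, so the triangle must be null-homotopic. Conversely, if the triangle is null-homotopic, two of its edges form a star that every edge refines. A plan of depth $2$ then exists, and $h=\infty$ because $d=2$. Thus the exponent is $1$ if the triangle is null-homotopic, and $3/2$ otherwise.

By the Novikov–Boone theorem [23], some finitely presented group has an undecidable word problem. Fix a finite simplicial complex with this fundamental group. Given a word, form its closed edge path. Attach a triangulated cylinder with one end running along this path and the other end forming a new triangle. The resulting complex deformation retracts onto the original one, so the new triangle is null-homotopic exactly when the word is trivial. The construction is effective, which proves the theorem. ∎

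### C. Every exponent occurs

**Theorem 4.** For every $h\in\{1,2,\ldots,\infty\}$, some team with two users has index $h$.

*Proof.* The channel example covers $h=1,2,\infty$. Let $3\le h<\infty$, write $[j]=\{1,\ldots,j\}$, and use parameters $\theta_0,\ldots,\theta_h\in[-1,1]$.

*Construction.* Form a graph $\Gamma$ from disjoint cliques $Q_1,\ldots,Q_h$ and additional vertices $e_3,\ldots,e_h$. The clique $Q_i$ has one vertex labeled $\theta_k$ for each $k\in[h]\setminus\{i\}$. The vertex $e_j$ has label $(\theta_1+\cdots+\theta_j)/j$ and is adjacent to every vertex of $Q_1,\ldots,Q_{j-1}$.

Take two disjoint simplices $P^+$ and $P^-$, whose vertices $k^\pm$ have labels $\theta_k\pm\theta_0$ for $k\in[h]$. Let $\Sigma$ be the join of $\Gamma$ with $P^+\sqcup P^-$. The leaders are the labels of the vertices $k^\pm$, and these vertices are the anchors.

A tie set is specified by $I=\arg\max_{k\in[h]}\theta_k$ and the sign of $\theta_0$. The tie set $(I,\pm)$ induces a face $P_I^\pm$ of $P^\pm$. The tie set $(I,0)$ induces the join of $P_I^+\sqcup P_I^-$ with a subgraph $\Gamma_I$. This subgraph consists of the clique vertices with indices in $I$ and the vertices $e_j$ with $[j]\subseteq I$.

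*A plan of depth $h-1$ exists.* At $(I,0)$, use the star of edges from a center in $\Gamma_I$. It refines the preceding star whenever the two centers are connected in the preceding subgraph. Indeed, the cone over a connecting path with apex $k^\pm$ supplies the homotopy. At $(I,\pm)$ any star will do, since the paths being compared lie in one simplex.

Along the chain $([h],0),([h-1],0),\ldots,([3],0)$, use the centers $e_h,\ldots,e_3$. They are all adjacent to the vertex of $Q_1$ labeled $\theta_2$. Use that vertex at $([2],0)$, which has position $h-1$ in the chain.

If a chain first departs from this pattern at $(I,0)$, let $i$ be the smallest index missing from $I$, and use centers in $Q_i$ from then on. If the preceding set was $([j],0)$, then $i<j$, so the new center is adjacent to $e_j$. This gives the required plan.

*No plan of depth $h$ exists.* In the complex of $(I,0)$, collapse $P_I^+$, $P_I^-$ and each component of $\Gamma_I$ to a point. This defines a simplicial map onto a graph. For a path between anchors, define its *flow* through a component to be the net number of times its image traverses the edge from $+$ to that component.

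Flows are invariant under homotopy and additive under concatenation. The flows of a path from $P_I^+$ to $P_I^-$ sum to $1$. When $I$ is enlarged, the flows of components that merge are added.

Suppose that a plan of depth $h$ exists. For $2\le j\le h$, consider its star $\gamma$ at the node $(([h],0),\ldots,([j],0))$, which has length at most $h-1$. The children $([j],\pm)$ show that its paths between anchors of equal sign have zero flow. Hence the flows of $\gamma_{k^+k^-}$ do not depend on $k$. The children $(\{k\},0)$ then show that a component with nonzero flow contains all the labels $\theta_1,\ldots,\theta_j$.

For $j=h$, only the component of $e_h$ contains all these labels, so its flow is $1$. For $j\ge3$, the component of $e_{j+1}$ in $\Gamma_{[j+1]}$ splits in $\Gamma_{[j]}$ into the component of $e_j$ and the remainder of $Q_j$. The latter lacks $\theta_j$ and so has zero flow. By refinement and induction, the component of $e_3$ has flow $1$.

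In $\Gamma_{[2]}$ this component splits into the remainders of $Q_1$ and $Q_2$. Neither contains both $\theta_1$ and $\theta_2$, so both have zero flow. This is a contradiction. ∎

## VII. Discussion

### A. Weaker feedback

The lower bound applies whenever a user's feedback can be computed from its own samples and actions. This includes bandit feedback in which a user sees the draw of its own arm and cannot detect collisions. The upper bound uses full samples. Under bandit feedback exploration has its own cost, and we do not classify that case.

### B. Constants and computation

The constants depend on the team, and we make no claim that DLP is computationally efficient. The logarithmic factors in Theorem 2 remain open. For rational input, the case $h=1$ is decidable, since a plan of depth $1$ involves only the connected components of finitely many polyhedra. Theorem 3 shows that decidability fails at the next depth.

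## VIII. Conclusion

We determined the optimal gap exponent of every finite team that learns from independent samples without communication. It equals $1+1/h$, so the centralized rate is attainable, up to a logarithm, exactly when plans of every depth exist. All of these exponents occur with two users. Whether a given team can attain the centralized rate is undecidable.
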